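# A Strong Converse at the Mean-Square Limit for Stabilization over Channels with Widely Spread Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stabilization of a linear time-invariant (LTI) multiple-input multiple-output (MIMO) plant over independent parallel channels with i.i.d. bounded delays, packet losses and fixed linear receivers. The plant has no poles on the unit circle, and the mean channels cancel no unstable pole. We show that, when the delays are widely spread, the mean-square limit of LTI state feedback becomes the limit for every moment and every causal controller. Let $\epsilon$ be the ratio of the plant's total unstable time constant to the delay spread. An explicit index $\rho_*$ equals the mean-square stabilization radius up to a factor $1+O(\epsilon^{1/3})$. If $\rho_*\ge1+\delta$ and $\epsilon\le cq^2\delta^5$ with $q\le1$, no causal controller bounds the $q$th moment, even with state measurements and acknowledgments. If $\rho_*<1-\delta$, one LTI state feedback bounds every moment of order $q\ge4$ with $\epsilon\le c\delta^2/q^4$. Here $0<\delta<1$ and $c$ is an absolute constant. Examples show that wide spread is needed and give the critical instability for uniform delays.

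## I. Introduction

Much of what is known about feedback over unreliable links is stated in the mean-square sense. The mean-square small-gain theorem [1], [2] decides whether a linear loop with i.i.d. multiplicative uncertainty has bounded variances. Elia [3] applied it to fading channels, and Qi et al. [4] derived stabilizability conditions for MIMO plants. Random transmission delays give the uncertainty memory. They were treated by an impulse response model in [5], [6] and by predictor feedback in [7].

The closest earlier work is that of Li, Lu and Su [8]. They proved a small-gain theorem for parallel random-delay channels with linear receivers. For two classes of plants they also computed a radius $\rho_{\min}$ such that LTI mean-square stabilization is possible exactly when $\rho_{\min}<1$. Recent exact results for parallel channels, such as [9], likewise concern second moments and LTI designs.

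A mean-square condition does not say how badly a loop fails when the condition is violated. Multiplicative uncertainty produces power-law tails [10], [11], so a loop may have infinite variance and still have a finite moment of order $1.9$. Ranade and Sahai [12] found the limit for each moment when the plant is scalar and the channel is memoryless. Their limit varies with the order of the moment, and their strong converse holds at the logarithmic limit. In that setting, crossing the mean-square limit only moves a tail exponent through the value two.

We prove that widely spread delays turn the mean-square limit into a sharp transition. Write $\epsilon$ for the ratio of the total unstable time constant to the delay spread. Under the assumptions of Section II, the contributions are as follows.

1. Above the mean-square limit, the highest moment that any causal controller can bound tends to zero with $\epsilon$. Without noise, the probability of regulating the plant within a fixed relative energy budget also tends to zero (Theorem 1).
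2. Below the limit, an LTI state feedback without acknowledgments bounds moments of an order that tends to infinity (Theorem 2).
3. The transition occurs at $\rho_{\min}=1$ (Theorem 3). All estimates are nonasymptotic, and their constants do not depend on the plant order or the number of channels.

We know of no earlier strong converse at a mean-square stabilizability limit. The effect resembles channel hardening in multi-antenna communication [13]. Here, however, a controller can defeat averaging by putting its energy into a few packets, and the proof must rule out any substantial gain from doing so. The tools we borrow are Burkholder's method of distribution function inequalities [14], the martingale Rosenthal inequality [15], predictor reduction [7], [16], and a Bernstein–Walsh estimate [17].

Section II formulates the problem. Section III proves the main results, Section IV gives examples, and Section V concludes. Three lemmas are proved in the appendices.

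The notation is mostly standard. $\mathbf E$ is expectation, $\mathbf 1\{\cdot\}$ is an indicator, and $\rho(\cdot)$ is the spectral radius. We write $|\cdot|$ for a Euclidean norm or seminorm, $\|\cdot\|$ for the associated $\ell^2$ or operator norm, and $\|\cdot\|_2$ for the $\mathcal H_2$ norm. The letters $c$ and $C$ denote positive absolute constants, and $C$ may change from line to line.

## II. System Modeling and Problem Formulation

Consider a strictly proper unstable plant with $m$ inputs and no poles on the unit circle. Its stable part has bounded moments whenever its input does, so we keep only the antistable part

$$x(k+1)=Ax(k)+B\,[u_d(k)+v(k)],\qquad B=[b_1\ \cdots\ b_m].\tag{1}$$

The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ lie outside the unit circle, and $x(0)$ is deterministic.

At each time $k\ge0$, the controller sends a real number $u_i(k)$ over channel $i$. This packet has delay $\chi_{i,k}\in\{0,\dots,\bar\chi\}\cup\{\infty\}$, where $\infty$ means loss. As in [8], the receiver outputs

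$$u_{di}(k)=\sum_{j=0}^{\bar\chi}\alpha_{ij}\mathbf 1\{\chi_{i,k-j}=j\}\,u_i(k-j).\tag{2}$$

No packets are sent before time zero. The weights are given, and are scaled so that $\max_j|\alpha_{ij}|=1$. A delay with zero weight is counted as a loss, and $\alpha_{i\infty}=0$.

**Assumption 1.** All delays are independent, and $\Pr\{\chi_{i,k}=j\}=p_{ij}$ for $0\le j\le\bar\chi$. The noise $v$ is i.i.d. and independent of the delays. It has zero mean, positive definite covariance and finite moments of all orders.

Define the mean channel and the energy gain by

$$H_i(z)=\sum_jp_{ij}\alpha_{ij}z^{-j},\qquad \omega_i=\sum_jp_{ij}\alpha_{ij}^2\le1 .$$

**Assumption 2.** The pair $(A,B)$ is controllable, and no $H_i$ vanishes at an eigenvalue of $A$.

Put $\bar b_i=H_i(A)b_i$ and $\bar B=[\bar b_1\ \cdots\ \bar b_m]$. By the eigenvector test, $(A,\bar B)$ is controllable.

We index packets by $\nu=(i,k_\nu)$ and order them first by sending time $k_\nu$ and then by channel. Packet $\nu$ has value $u_\nu$, delay $\chi_\nu$, arrival time $\tau_\nu=k_\nu+\chi_\nu$ and weight $a_\nu=\alpha_{i\chi_\nu}$. We also write $b_\nu=b_i$ and $\omega_\nu=\omega_i$, so that $\mathbf Ea_\nu^2=\omega_\nu$. A sequence evaluated at time $\infty$ is zero.

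Let $\mathcal F_k$ be generated by $v(0),\dots,v(k-1)$, the events $\{\tau_\nu=l\}$ with $l<k$, and a random seed independent of the noise and the delays.

**Definition 1.** A *causal controller* is any rule for which $u(k)$ is $\mathcal F_k$-measurable.

This includes all nonlinear, time-varying and randomized state or output feedback, with or without acknowledgments of arrivals.

**Definition 2.** For $q>0$, the loop is *$q$-stable* if $\sup_k\mathbf E(|x(k)|^q+|u(k)|^q)<\infty$. The *critical moment* $q^*$ is the supremum of those $q$ for which some causal controller makes the loop $q$-stable.

We recall the mean-square criterion of [8]. Let $\Phi_i$ be a spectral factor with $|\Phi_i|^2=\omega_i-|H_i|^2$ on the unit circle. Suppose an LTI controller internally stabilizes the nominal loop, in which channel $i$ is replaced by $H_i$. Let $G$ be the nominal transfer matrix from $v$ to $u$. The actual loop is mean-square stable if and only if

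$$\rho\big(\big[\|G_{li}\Phi_i\|_2^2\big]_{l,i}\big)<1.\tag{3}$$

Let $\rho_{\min}$ be the infimum of the left side of (3) over such controllers, with dynamic state feedback allowed.

## III. Moment Stabilizability

Define the *delay spread*, the *total unstable time constant* and their ratio by

$$D=\min_i\frac{\omega_i}{\max_{j\le\bar\chi}p_{ij}},\qquad L=\sum_{l=1}^n\frac{|\lambda_l|+1}{|\lambda_l|-1},\qquad \epsilon=\frac LD .$$

For example, if the weights are one and the delay of a delivered packet is uniform on $N$ values, then $D=N$, whatever the loss rate.

For $\Gamma=\operatorname{diag}\{\gamma_1,\dots,\gamma_m\}>0$, let

$$Y_\Gamma(R)=\sum_{t\ge1}R^{2(t-1)}A^{-t}\bar B\,\Gamma^{-1}\bar B^T(A^{-t})^T,\qquad Y_\Gamma=Y_\Gamma(1)>0 .$$

Our estimates are stated in terms of

$$\rho_*=\inf_\Gamma\max_i\frac{\omega_i\,b_i^TY_\Gamma^{-1}b_i}{\gamma_i}.\tag{4}$$

**Lemma 1.** If $0<\kappa\le1$ and $R=1+\kappa/L$, then $Y_\Gamma(R)\le e^{4\kappa}Y_\Gamma$.

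*Proof.* See Appendix A. ∎

**Lemma 2.** Let $\rho_*>0$ and $0<\kappa\le1$. There is a seminorm $|z|=(z^TXz)^{1/2}$, with $|b_i|>0$ for some $i$, such that for all $z$ and $u$,

$$|z|^2\le\Big(1-\frac\kappa{2L}\Big)|Az+\bar Bu|^2+\frac{e^{4\kappa}}{\rho_*}\sum_i\omega_i|b_i|^2u_i^2 .\tag{5}$$

*Proof.* See Appendix B. ∎

### A. The strong converse

When $\rho_*>1$, inequality (5) says that removing energy from the state requires sending a larger amount of energy into the channels. We will show that this energy returns to the state with high probability, and not only on average.

We first describe a single packet $\nu$ on channel $i$. For $t\ge0$, let

$$h_i(t)=\mathbf E\big[a_\nu A^{t-\chi_\nu}b_i\mid\chi_\nu\ge t\big].$$

A lost packet contributes zero, and $h_i(t)=0$ if the conditioning event is null. Thus $h_i(0)=\bar b_i$ and $h_i(t)=0$ for $t>\bar\chi$. Define two sequences that vanish before time $k_\nu$ by

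$$\iota_\nu(k)=a_\nu b_i\mathbf 1\{\tau_\nu=k\},$$

$$\zeta_\nu(k)=\iota_\nu(k)+\mathbf 1\{\tau_\nu>k\}A^{-1}h_i(k+1-k_\nu)-\mathbf 1\{\tau_\nu\ge k\}h_i(k-k_\nu).$$

Both are functions of $\chi_\nu$ alone. The first is the impulse delivered by a unit packet. The second is the revision, at each time, of its predicted effect.

**Lemma 3.** Suppose that $|b_i|=1$, $|\alpha_{ij}|\le1$, $|A^{-1}z|^2\le(1-\beta)|z|^2$ for all $z$, and $p_{ij}\le\theta^2\beta\omega_i$ for all $j\le\bar\chi$.

(a) Given $\mathcal F_k$, the vectors $\zeta_\nu(k)$ are independent and have zero mean. Moreover, $\mathbf E[|\zeta_\nu(k)|^2\mid\mathcal F_k]\le4\Pr\{\tau_\nu=k\mid\mathcal F_k\}$.

(b) $\mathbf E\|\zeta_\nu-\iota_\nu\|^2\le4\theta\omega_i$ and $\mathbf E\|\zeta_\nu\|^2\ge(1-4\theta)\omega_i$.

(c) If $g(k)$ is $\mathcal F_k$-measurable and $\|g\|^2\le1/\beta$ always, then $\mathbf E[|g(\tau_\nu)|^2\mid\mathcal F_{k_\nu}]\le\theta^2\omega_i$.

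*Proof.* See Appendix C. ∎

The next lemma is the main estimate. It concerns a system

$$x(k+1)=Ax(k)+Bu_d(k)+w(k)$$

with $|b_i|=1$ and $|\alpha_{ij}|\le1$. Here $w(k)$ is a deterministic linear function of $v(k)$, possibly depending on $k$, with $\mathbf E|w(k)|^2\le\sigma^2$.

**Lemma 4.** Suppose that, for some $\beta,\delta_0\in(0,1)$ and $0<\theta\le1/2$,

$$|z|^2\le(1-\beta)|Az+\bar Bu|^2+(1-\delta_0)\sum_i\omega_iu_i^2,\qquad p_{ij}\le\theta^2\beta\omega_i\tag{6}$$

for all $z,u,i$ and $j\le\bar\chi$. For any causal controller, put

$$Q=\sum_\nu a_\nu^2u_\nu^2,\qquad S=|x(0)|^2+Q,\qquad \mathcal C=\{x(k)\to0,\ u(k)\to0\}.$$

Then, for every $s>0$,

$$\Pr\{\mathcal C,\ s<S\le2s\}\le\frac C{\delta_0^2}\Big(\theta\,\mathbf E\min\{S/s,1\}+\frac{\sigma^2}{\beta s}\Big).\tag{7}$$

*Proof.* Dividing $x,u,w$ by $\sqrt s$, we may take $s=1$. Setting $u=0$ in (6) shows that Lemma 3 applies.

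*Step 1: predict only the small packets.* Call $\nu$ *small* if $u_\nu^2\le\theta$, and *large* otherwise. Let $\bar u(k)$ be $u(k)$ with its large entries replaced by zero. Define

$$z(k)=x(k)+\sum_{\nu\text{ small},\ k_\nu<k\le\tau_\nu}A^{-1}h_i(k-k_\nu)u_\nu,\qquad \bar z(k)=Az(k)+\bar B\bar u(k).$$

Both are $\mathcal F_k$-measurable. Let $\xi_\nu=\zeta_\nu$ for small packets and $\xi_\nu=\iota_\nu$ for large ones. The definition of $\zeta_\nu$ gives

$$z(k+1)=\bar z(k)+Z(k)+w(k),\qquad Z=\sum_\nu\xi_\nu u_\nu .\tag{8}$$

Also $z(0)=x(0)$, and $z(k)\to0$ on $\mathcal C$.

We use three kinds of bounded test sequences. First, let

$$\pi_k=1+\beta\sum_{l\le k}|\bar z(l)|^2,\qquad g(k)=\bar z(k)/\pi_k .$$

Then $\|g\|^2\le\int_0^\infty(1+\beta t)^{-2}dt=1/\beta$. Second, let $Z_\nu=\sum_{\mu<\nu}\xi_\mu u_\mu$ and $\hat Z_\nu=Z_\nu\mathbf 1\{\|Z_\nu\|\le2\}$. Third, let $\check Z(k)=Z(k)\mathbf 1\{\sum_{l\le k}|Z(l)|^2\le4\}$, so that $\|\check Z\|\le2$.

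*Step 2: stop the energy count.* Call $\nu$ *active* if $\sum_{\mu\le\nu}\omega_\mu\min\{u_\mu^2,\theta\}\le3$. This is known when $\nu$ is sent. Let $\mathcal S$ and $\mathcal L$ be the sets of small and large active packets. Summing over active packets, put

$$\Lambda=\sum\omega_\nu\min\{u_\nu^2,\theta\}\le3,\qquad Q'=\sum a_\nu^2\min\{u_\nu^2,\theta\}\le Q .$$

Consider the *packet filtration*, which starts with the noise and the seed and reveals the delays one at a time in packet order. Both $u_\nu$ and $\hat Z_\nu$ are known before $\chi_\nu$ is revealed. Hence $Q'-\Lambda$ is a sum of martingale differences. Since $\mathbf Ea_\nu^4\le\omega_\nu$,

$$\mathbf EQ'=\mathbf E\Lambda,\qquad \mathbf E(Q'-\Lambda)^2\le\theta\,\mathbf E\Lambda,\qquad \mathbf EQ'^2\le7\,\mathbf E\Lambda .$$

Applying $t\le14\min\{t,1\}+t^2/14$ to $t=Q'$ gives

$$\mathbf E\Lambda\le28\,\mathbf E\min\{S,1\}.\tag{9}$$

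*Step 3: bound the errors.* Define nonnegative variables $T_1,\dots,T_7$ by

$$T_1=|Q'-\Lambda|,\qquad T_2^2=\sum_{\nu\in\mathcal S}\|\zeta_\nu-\iota_\nu\|^2u_\nu^2,$$

$$T_3=\sup_\mu\Big|\sum_{\nu\in\mathcal S,\ \nu\le\mu}\langle\hat Z_\nu,\zeta_\nu\rangle u_\nu\Big|,\qquad T_4^2=\sum_{\nu\in\mathcal L}|\hat Z_\nu(\tau_\nu)|^2,$$

$$T_5=\sup_N\Big|\sum_{k\le N}\sum_{\nu\in\mathcal S}\langle g(k),\zeta_\nu(k)\rangle u_\nu\Big|,\qquad T_6^2=\sum_{\nu\in\mathcal L}|g(\tau_\nu)|^2,$$

$$T_7=\sup_N\Big|\sum_{k\le N}\langle g(k),w(k)\rangle\Big|+\sup_N\Big|\sum_{k\le N}\langle\check Z(k),w(k)\rangle\Big| .$$

We claim that

$$\mathbf ET_j^2\le C\theta\,\mathbf E\Lambda\quad(j\le6),\qquad \mathbf ET_7^2\le C\sigma^2/\beta .\tag{10}$$

Note that $\sum_{\mathcal S}\omega_\nu u_\nu^2\le\Lambda$ and $\sum_{\mathcal L}\omega_\nu\le\Lambda/\theta$. Each supremum is handled by Doob's inequality.

- The bound for $T_1$ is in Step 2, and that for $T_2$ follows from Lemma 3(b).
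- The sum in $T_3$ is a martingale in the packet filtration. By Lemma 3(a), the entries of $\zeta_\nu$ at different times are uncorrelated and have second moments at most $4\theta^2\omega_\nu$. So each term has conditional variance at most $16\theta^2\omega_\nu u_\nu^2$.
- Each term of $T_4^2$ has conditional mean at most $\max_jp_{ij}\|\hat Z_\nu\|^2\le4\theta^2\omega_\nu$.
- The sum in $T_5$ is a martingale in time. By Lemma 3(a) and (c), its variance is at most $4\mathbf E\sum_{\mathcal S}|g(\tau_\nu)|^2u_\nu^2\le4\theta^2\mathbf E\Lambda$.
- Lemma 3(c) gives $\mathbf ET_6^2\le\theta^2\mathbf E\sum_{\mathcal L}\omega_\nu$.
- Given all delays, the sums in $T_7$ are martingales with variances at most $\sigma^2/\beta$ and $4\sigma^2$.

This proves (10).

*Step 4: balance the energy.* Let $\eta=\delta_0/27$. Consider an outcome in $\mathcal C$ with $S\le2$ and all $T_j\le\eta$. We show that $S\le1$.

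First, $\Lambda\le Q+\eta<5/2$. An inactive packet would force $\Lambda>3-\theta\ge5/2$, so all packets are active.

By Minkowski's inequality and $T_2\le\eta$,

$$\Big|\sum_\nu\|\xi_\nu\|^2u_\nu^2-Q\Big|\le2\sqrt2\,\eta+\eta^2\le3\eta .$$

By Cauchy–Schwarz, every partial sum of $2\sum_\nu\langle\hat Z_\nu,\xi_\nu\rangle u_\nu$ is at most $2(T_3+T_4\sqrt Q)\le5\eta$ in modulus. Now use

$$\|Z_\mu\|^2=\sum_{\nu<\mu}\big(\|\xi_\nu\|^2u_\nu^2+2\langle Z_\nu,\xi_\nu\rangle u_\nu\big).$$

Induction on $\mu$ gives $\|Z_\mu\|^2\le Q+8\eta<4$, so $\hat Z_\mu=Z_\mu$ for all $\mu$. The same identity then gives $\liminf_\mu\|Z_\mu\|^2\ge Q-8\eta$.

If $\mu$ is the first packet sent after time $N$, then $Z_\mu$ agrees with $Z$ up to time $N$. It has at most $\bar\chi$ further nonzero entries, and these tend to zero as $N\to\infty$ because $u(k)\to0$. Therefore

$$\check Z=Z,\qquad \|Z\|^2\ge Q-8\eta .\tag{11}$$

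The partial sums of $\sum_k\langle g(k),Z(k)+w(k)\rangle$ are at most $T_5+T_6\sqrt Q+T_7\le4\eta$ in modulus. Since $\pi_k$ is nondecreasing, summation by parts gives

$$\Big|\sum_{k\le N}\langle\bar z(k),Z(k)+w(k)\rangle\Big|\le8\eta\,\pi_N .$$

Square (8), discard $|w(k)|^2$, apply (6) to $(z(k),\bar u(k))$, and sum over $k\le N$. The result is

$$|z(N+1)|^2\ge|x(0)|^2+(\pi_N-1)-(1-\delta_0)\Lambda+\sum_{k\le N}|Z(k)|^2-16\eta\pi_N-2\eta .$$

Since $16\eta\le1$, we have $\pi_N-1-16\eta\pi_N\ge-16\eta$. Let $N\to\infty$, and use (11) and $\Lambda\le Q+\eta$. This gives

$$|x(0)|^2+\delta_0Q\le27\eta=\delta_0,$$

so $S\le1$.

Hence the event in (7) forces some $T_j>\eta$. Chebyshev's inequality, (9) and (10) complete the proof. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\rho_*\ge1+\delta$ with $0<\delta\le1$.

(i) Remove the noise from (1), and let $|\cdot|$ be the seminorm of Lemma 2 for $\kappa=\delta/16$. For every causal controller, every $x(0)$ with $|x(0)|>0$ and every $K\ge2$,

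$$\Pr\Big\{x(k)\to0,\ u(k)\to0,\ \sum_\nu|a_\nu u_\nu b_\nu|^2\le K|x(0)|^2\Big\}\le C\delta^{-5/2}\sqrt\epsilon\,\log K .$$

(ii) If $0<q\le1$ and $\epsilon\le cq^2\delta^5$, then no causal controller makes the loop (1), (2) $q$-stable, for any $x(0)$.

*Proof.* With $\kappa=\delta/16$, we have $e^{4\kappa}/\rho_*\le e^{-\delta/4}\le1-\delta/5$. By (5) with $u=0$, the null space of the seminorm is invariant under $A^{-1}$, and hence under $A$. Pass to the quotient by this space. Channels with $|b_i|=0$ no longer act, and their delays may be included in the seed. Rescale the other inputs so that $|b_i|=1$. Then (6) holds with

$$\delta_0=\frac\delta6,\qquad \beta=\frac\delta{64L},\qquad \theta^2=\frac{128\,\epsilon}\delta,\tag{12}$$

and each of these choices leaves some slack.

(i) If $\theta>1/2$, the claim is trivial for large $C$. Otherwise apply (7) with $\sigma=0$ at $s=2^j|x(0)|^2$ for $-1\le j\le\log_2(K+1)$, and add the bounds.

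(ii) For small $c$ we have $\theta\le1/2$. Suppose the loop is $q$-stable. For $r>1$, the signals $r^{-k}x(k)$ and $r^{-k}u(k)$ obey a system of the same form, with

$$A\to A/r,\qquad \alpha_{ij}\to r^{-j-1}\alpha_{ij},\qquad \bar B\to\bar B/r,\qquad w(k)=r^{-k-1}Bv(k).$$

The new energy gains tend to $\omega_i$ as $r\downarrow1$. By the slack in (12), this system satisfies (6) for all $r$ close to one. We may take $\sigma^2=\mathbf E|Bv(0)|^2$, independently of $r$.

By $q$-stability, the $q$th moments of the discounted signals are summable. Thus $\mathcal C$ has probability one for the discounted system, and

$$S_r=|x(0)|^2+\sum_\nu r^{-2(\tau_\nu+1)}a_\nu^2u_\nu^2$$

satisfies $\mathbf ES_r^{q/2}<\infty$. For $0<q\le1$ and $S\ge0$, direct integration gives

$$\int_0^\infty s^{q/2-1}\mathbf 1\{s<S\le2s\}\,ds\ge\frac{S^{q/2}}2,\qquad \int_0^\infty s^{q/2-1}\min\{S/s,1\}\,ds\le\frac{4S^{q/2}}q .$$

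Integrate (7) against $s^{q/2-1}$ for $s\ge1$, and bound the probability by one for $s<1$. We obtain

$$\frac12\mathbf ES_r^{q/2}\le\frac{C\theta}{q\delta^2}\mathbf ES_r^{q/2}+\frac{C\sigma^2}{\beta\delta^2}+\frac2q .$$

Here $\theta/(q\delta^2)\le\sqrt{128c}$. For small $c$, the first term on the right can be absorbed, so $\mathbf ES_r^{q/2}$ is bounded uniformly in $r$. Letting $r\downarrow1$ shows that $\sum_\nu a_\nu^2u_\nu^2<\infty$ almost surely. In particular, $Bu_d(k)\to0$.

Moreover, $A^{-k}x(k)\to0$ almost surely, since $\|A^{-1}\|<1$ and the $q$th moments of $x(k)$ are bounded. Solving (1) backward therefore gives

$$x(k)+\sum_{t\ge0}A^{-t-1}Bv(k+t)=-\sum_{t\ge0}A^{-t-1}Bu_d(k+t)\to0\quad\text{almost surely}.$$

The series on the left is independent of $x(k)$. Its law does not depend on $k$ and is not a point mass. So the left side cannot tend to zero in probability, which is a contradiction. ∎

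The dependence on $K$ and $q$ in Theorem 1 cannot be removed. In particular, almost sure divergence under every controller is false.

**Proposition 1.** Under Assumptions 1 and 2, $q^*>0$. Without noise, a linear periodic state feedback drives $x$ to zero in finite time almost surely.

*Proof.* Choose $j_i$ with $p_{ij_i}\alpha_{ij_i}\ne0$. The pair $(A,[A^{-j_1}b_1\ \cdots\ A^{-j_m}b_m])$ is controllable. Use periods of length $n+\bar\chi$. In the first $n$ steps of a period, send the packets that would cancel its initial state if every delay on channel $i$ were $j_i$. Send zeros for the rest of the period.

The transition matrices $M$ over successive periods are i.i.d. and bounded, and they vanish with positive probability. This proves the second claim. It also gives $\mathbf E\|M\|^q<1$ for small $q\le1$, and $q$-stability follows from the subadditivity of $t^q$. ∎

### B. Stabilization of high moments

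Consider the LTI predictor feedback

$$z(k)=x(k)+\sum_{i=1}^m\sum_{t=1}^{\bar\chi}\sum_{j=t}^{\bar\chi}p_{ij}\alpha_{ij}A^{t-1-j}b_i\,u_i(k-t),\tag{13}$$

$$u(k)=-\Gamma^{-1}\bar B^TA^{-T}Y_\Gamma^{-1}z(k).\tag{14}$$

It uses no acknowledgments. With $d_i=u_{di}-H_iu_i$, the predictor (13) satisfies

$$z(k+1)=Az(k)+\bar Bu(k)+B\,[d(k)+v(k)].\tag{15}$$

We use the martingale Rosenthal inequality [14], [15] in the following form. For a real martingale $M$ starting at zero, with differences $\Delta_\nu$ and sum of conditional variances $\langle M\rangle$, and for $r\ge2$,

$$\big\|\max_\nu|M_\nu|\big\|_{L^r}\le Cr\Big(\big\|\langle M\rangle^{1/2}\big\|_{L^r}+\big\|\max_\nu|\Delta_\nu|\big\|_{L^r}\Big).\tag{16}$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\rho_*<1-\delta$ with $0<\delta<1$. Choose $\Gamma$ so that the maximum in (4) is at most $1-\delta$. Then (13), (14) makes the loop $q$-stable for every $q\ge4$ such that $\epsilon\le c\delta^2/q^4$, and hence for all smaller orders.

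*Proof. Step 1: the nominal loop.* Rescale the inputs so that $\gamma_i=\omega_i$, and choose coordinates with $Y_\Gamma=I$. Then $|b_i|^2$ equals the $i$th ratio in (4), so $|b_i|^2\le1-\delta$.

Since $AA^T=I+\bar B\Gamma^{-1}\bar B^T$, the closed-loop matrix in (15) is $A^{-T}$, which is Schur. The nominal impulse response is

$$G_{li}(t)=-\omega_l^{-1}b_i^TA^{-t}\bar b_l\quad(t\ge1),\qquad \sum_{l,t}\omega_lG_{li}(t)^2=|b_i|^2,\tag{17}$$

and it vanishes for $t\le0$.

Apply Lemma 1 with $R=1+1/L$. Since $R^{2t}A^{-t}(A^{-t})^T\le Y_\Gamma(R)$, we get $\|A^{-t}\|\le CR^{-t}$. Hence $|\bar b_l|\le(\omega_l/D)\sum_j\|A^{-j}\|\le C\epsilon\omega_l$. Together with $b_i^TY_\Gamma(R)b_i\le C$ and Cauchy–Schwarz, this gives

$$|G_{li}(t)|\le C\epsilon R^{-t},\qquad \sum_t\Big(\sum_l\omega_lG_{li}(t)^2\Big)^{1/2}\le C\sqrt L .\tag{18}$$

*Step 2: reduction to the noise-free loop.* Take as the closed-loop state the vector $z(k)$ together with the contributions of packets sent before time $k$ to $d(k),\dots,d(k+\bar\chi-1)$. This state obeys a linear recursion with bounded i.i.d. matrices, driven by $v$.

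It suffices to prove that $\sum_k\mathbf E|u(k)|^q<\infty$ for $v=0$ and every initial closed-loop state. Indeed, the whole state then tends to zero in $L^q$. So a product of some fixed number of the matrices has $\mathbf E\|\cdot\|^q<1$. Independence gives exponential decay, and Minkowski's inequality gives $q$-stability with noise.

With $v=0$, we can write $u=f+\sum_\nu\psi_\nu u_\nu$. Here $f$ is deterministic and decays exponentially. For packets $\nu=(i,k_\nu)$ and $\mu=(l,k_\mu)$,

$$\psi_\nu(\mu)=a_\nu G_{li}(k_\mu-\tau_\nu)-\mathbf E\big[a_\nu G_{li}(k_\mu-\tau_\nu)\big].$$

Use the Hilbert norm $\|\phi\|^2=\sum_\mu\omega_\mu\phi(\mu)^2$. The $\psi_\nu$ are independent and have zero mean. From (17), (18) and $p_{ij}\le\omega_i/D$,

$$\|\psi_\nu\|\le2,\qquad \mathbf E\|\psi_\nu\|^2\le(1-\delta)\omega_\nu,\qquad |\psi_\nu(\mu)|\le C\epsilon,\tag{19}$$

$$\mathbf E\psi_\nu(\mu)^2\le C\epsilon^2\omega_\nu,\qquad \mathbf E\langle\phi,\psi_\nu\rangle^2\le C\epsilon\,\omega_\nu\|\phi\|^2 .\tag{20}$$

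The last bound uses Young's convolution inequality and the second part of (18).

From now on, sum only over packets sent up to a time $N$. All variables are then bounded. Put

$$\Psi_\mu=f+\sum_{\nu<\mu}\psi_\nu u_\nu,\qquad V=\Big(\sum_\nu\omega_\nu|u_\nu|^q\Big)^{1/q}.$$

Let $U$ be the largest norm of these partial sums, including the complete sum. The complete sum agrees with $u$ up to time $N$, so $\sum_\nu\omega_\nu u_\nu^2\le U^2$.

*Step 3: individual packets are small.* Apply (16) with $r=q$ to $u_\mu-f(\mu)=\sum_\nu\psi_\nu(\mu)u_\nu$. Let $s_\mu^2$ be its sum of conditional variances. By (19) and (20), $s_\mu\le C\epsilon U$ and $\sum_\mu\omega_\mu s_\mu^2\le U^2$. Consequently,

$$\sum_\mu\omega_\mu s_\mu^q\le(C\epsilon)^{q-2}U^q,\qquad \sum_{\mu,\nu}\omega_\mu\mathbf E|\psi_\nu(\mu)u_\nu|^q\le(C\epsilon)^{q-2}\,\mathbf EV^q .$$

Since $q\ge4$ and $C\epsilon\le1$, Minkowski's inequality gives

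$$\|V\|_{L^q}\le C_f+Cq\sqrt\epsilon\,\big(\|U\|_{L^q}+\|V\|_{L^q}\big),$$

where $C_f$ does not depend on $N$. For small $c$, it follows that

$$\|V\|_{L^q}\le2C_f+Cq\sqrt\epsilon\,\|U\|_{L^q}.\tag{21}$$

*Step 4: the total energy is bounded.* Let $M$ be the martingale with differences

$$\Delta_\nu=2\langle\Psi_\nu,\psi_\nu\rangle u_\nu+\big(\|\psi_\nu\|^2-\mathbf E\|\psi_\nu\|^2\big)u_\nu^2 .$$

Expanding $\|\Psi_\mu\|^2$ and using (19) gives $\delta U^2\le\|f\|^2+\max_\nu|M_\nu|$.

Splitting according to whether $|u_\nu|\le V$ shows that $\sum_\nu\omega_\nu u_\nu^4\le V^2U^2+V^4$. Also $\mathbf E\|\psi_\nu\|^4\le4\omega_\nu$. Hence (20) gives

$$\langle M\rangle\le C(\epsilon U^4+V^2U^2+V^4).$$

Put $J=\max_\nu\|\psi_\nu u_\nu\|$. Then $|\Delta_\nu|\le2UJ+J^2+V^2$, and (19) gives $\mathbf EJ^q\le2^{q-2}\mathbf EV^q$. Now (16) with $r=q/2$ yields

$$\delta\|U\|_{L^q}^2\le\|f\|^2+Cq\big(\sqrt\epsilon\,\|U\|_{L^q}^2+\|U\|_{L^q}\|V\|_{L^q}+\|V\|_{L^q}^2\big).$$

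Insert (21). The coefficient of $\|U\|_{L^q}^2$ on the right is at most $Cq^2\sqrt\epsilon$, which is at most $\delta/2$ for small $c$. So $\|U\|_{L^q}$ and $\|V\|_{L^q}$ are bounded uniformly in $N$, as Step 2 requires. ∎

### C. Location of the transition

**Theorem 3.** Under Assumptions 1 and 2,

$$(1-10\,\epsilon^{1/3})\,\rho_*\le\rho_{\min}\le\rho_* .$$

*Proof.* For any $\Gamma$, use the controller (13), (14) and the normalization in the proof of Theorem 2. Since $|\Phi_i|^2\le\omega_i$, (17) gives $\sum_l\omega_l\|G_{li}\Phi_i\|_2^2\le\omega_i|b_i|^2$. The spectral radius in (3) is therefore at most $\max_i|b_i|^2$. Taking the infimum over $\Gamma$ proves the upper bound.

For the lower bound, we may assume $\epsilon<10^{-3}$ and $\rho_*>0$. Take the seminorm of Lemma 2 with $\kappa=\epsilon^{1/3}$. After scaling, Lemma 3 applies to each channel with $|b_i|>0$, with $\beta=\kappa/(2L)$ and $\theta=\sqrt2\,\epsilon^{1/3}$.

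Fix such a channel and any nominally stabilizing LTI controller. Start the nominal loop at rest, and perturb it only by the fluctuation of one unit packet $\nu=(i,0)$, so that $Bd=\iota_\nu-\mathbf E\iota_\nu$. Add to the predictor (13) the term

$$\big(\mathbf 1\{\chi_\nu\ge k\}-\Pr\{\chi_\nu\ge k\}\big)A^{-1}h_i(k).$$

By (15) and $\mathbf E\zeta_\nu=0$, the resulting process satisfies

$$z(k+1)=Az(k)+\bar Bu(k)+\zeta_\nu(k),\qquad z(0)=0,$$

and it tends to zero in mean square. Also $\mathbf E\sum_ku_l(k)^2=\|G_{li}\Phi_i\|_2^2$. Take second moments, use (5) and Lemma 3(a), (b), and sum over $k$. This gives

$$\frac{e^{4\kappa}}{\rho_*}\sum_l\omega_l|b_l|^2\|G_{li}\Phi_i\|_2^2\ge\mathbf E\|\zeta_\nu\|^2\ge(1-4\theta)\,\omega_i|b_i|^2 .$$

The outer inequality is trivial when $|b_i|=0$. The row vector $(\omega_l|b_l|^2)_l$ is nonnegative and nonzero. So the spectral radius in (3) is at least $e^{-4\kappa}(1-4\theta)\rho_*\ge(1-10\epsilon^{1/3})\rho_*$. ∎

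Theorems 1–3 give the following conclusion.

**Corollary 1.** Consider a sequence of systems satisfying Assumptions 1 and 2, of arbitrary dimensions, along which $\epsilon\to0$.

1. If $\limsup\rho_{\min}<1$, then $q^*\to\infty$, and LTI state feedback bounds moments of an order tending to infinity.
2. If $\liminf\rho_{\min}>1$, then $q^*\to0$.

**Remark 1.** Theorem 1 covers every choice of sensors. Theorems 2 and 3 also hold for output feedback when the plant is square, minimum phase and of relative degree one.

To see this, let $(A_0,B_0,C_0)$ be a minimal realization with output $y$, and use the observer

$$\hat x(k+1)=A_0\hat x(k)+B_0(C_0B_0)^{-1}\big[y(k+1)-C_0A_0\hat x(k)\big].$$

Its error does not depend on the input. The nonzero eigenvalues of the error dynamics are zeros of the plant, so the error decays exponentially. Further input delays can be absorbed by shifting the delay distributions, which changes neither $D$ nor $L$. Under our assumptions, this covers the minimum phase class of [8, Theorem 2]. We make no achievability claim for output feedback with nonminimum phase zeros.

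## IV. Examples

### A. An erasure channel

Let $A=\lambda>1$ and $B=1$. Suppose each packet is lost with probability $p\in(0,1)$ and is otherwise delivered at once. Then $D=1$, and by [3] and [12],

$$\rho_{\min}=\frac{(\lambda^2-1)\,p}{1-p},\qquad q^*=\frac{\log(1/p)}{\log\lambda}.$$

If $\lambda\downarrow1$ with $\rho_{\min}$ fixed, then $q^*\to2/\rho_{\min}$. The critical moment passes smoothly through two, so the hypothesis $\epsilon\to0$ cannot be dropped from Corollary 1.

### B. Uniform delays

Keep the same plant, and let the delay be uniform on $\{0,\dots,D-1\}$ with unit weights. Then

$$\rho_*=\frac{\lambda^2-1}{H(\lambda)^2},\qquad H(\lambda)=\frac{1-\lambda^{-D}}{D(1-\lambda^{-1})}.$$

Put $\log\lambda=aD^{-2/3}$ with $a>0$ fixed. As $D\to\infty$, we have $\rho_*\to2a^3$ and $\epsilon\sim2/(aD^{1/3})$. Hence

$$q^*\to\infty\ \text{ if }a<2^{-1/3},\qquad q^*\to0\ \text{ if }a>2^{-1/3}.$$

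For the erasure channel, the tolerable value of $\log\lambda$ is inversely proportional to the order of the moment. Here its leading term does not depend on the order.

### C. A MIMO plant

Let $(A_c,B)$ be controllable, with the spectrum of $A_c$ in the open right half-plane. Take $A=\exp(aD^{-2/3}A_c)$, and let every channel be as in Example B. The Gramian of channel $i$ satisfies

$$\sum_{t\ge1}A^{-t}\bar b_i\bar b_i^T(A^{-t})^T\to a^{-3}Y_i,\qquad Y_i=\int_0^\infty e^{-A_ct}A_c^{-1}b_ib_i^TA_c^{-T}e^{-A_c^Tt}\,dt .$$

Its range lies in that of $Y_i$. So it is bounded above and below by $(1\pm o(1))a^{-3}Y_i$, and we may pass to the limit in (4):

$$\rho_*\to a^3\rho_0,\qquad \rho_0=\inf_\Gamma\max_i\frac1{\gamma_i}\,b_i^T\Big(\sum_l\gamma_l^{-1}Y_l\Big)^{-1}b_i .$$

Again $\epsilon=O(D^{-1/3})$. All moments therefore share the limiting threshold $a=\rho_0^{-1/3}$.

## V. Conclusion

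For i.i.d. random delays with fixed linear receivers, the mean-square limit of LTI state feedback becomes a sharp limit once the delay spread greatly exceeds the total unstable time constant. Below it, a predictor feedback bounds moments of high order. Above it, no causal controller bounds more than moments of very small order, although some positive order can always be bounded. The constants and the powers of $\epsilon$ have not been optimized, and the exact width of the transition remains open.

## Appendix A. Proof of Lemma 1

It suffices to show that $\sum_{t\ge0}R^{2t}|f(t)|^2\le e^{4\kappa}\|f\|^2$ for every sequence $f(t)=y^TA^{-t-1}\bar b_i$.

Put $\mu_l=1/\lambda_l$. Then $\hat f(z)=\sum_tf(t)z^t$ equals $P(z)/\prod_l(1-\mu_lz)$ for a polynomial $P$ of degree less than $n$. Let

$$\mathcal B(z)=\prod_l\frac{z-\bar\mu_l}{1-\mu_lz}.$$

The function $\hat f/\mathcal B$ is analytic on $|z|\ge1$, including infinity. Its mean square on $|z|=R$ is therefore at most its mean square on $|z|=1$, which is $\|f\|^2$.

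Since $R-1\le(|\lambda_l|-1)/2$, the series for $\hat f$ converges on $|z|=R$. On that circle, the $l$th factor of $\mathcal B$ has modulus at most

$$\frac{R-|\mu_l|}{1-R|\mu_l|}=1+(R-1)\frac{|\lambda_l|+1}{|\lambda_l|-R}\le1+\frac{2\kappa}L\cdot\frac{|\lambda_l|+1}{|\lambda_l|-1}.$$

So $|\mathcal B|\le e^{2\kappa}$ there. Parseval's identity completes the proof. ∎

## Appendix B. Proof of Lemma 2

Let $R=1+\kappa/L$ and $X_\Gamma=Y_\Gamma(R)^{-1}$. The Gramian satisfies

$$AY_\Gamma(R)A^T=R^2Y_\Gamma(R)+\bar B\Gamma^{-1}\bar B^T .$$

Hence the minimum of $R^{-2}y^TX_\Gamma y+u^T\Gamma u$ subject to $y-\bar Bu=Az$ is $z^TX_\Gamma z$. That is,

$$z^TX_\Gamma z\le R^{-2}(Az+\bar Bu)^TX_\Gamma(Az+\bar Bu)+u^T\Gamma u .\tag{22}$$

Put $F_i(\gamma)=\omega_ib_i^TX_\Gamma b_i$. On the open simplex $\{\gamma>0,\ \sum_i\gamma_i=1\}$, the matrix $X_\Gamma$ is continuous and bounded above by $X_I$. For $t>0$, the map

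$$\gamma\mapsto\frac{(F_i(\gamma)+t)_i}{\sum_l(F_l(\gamma)+t)}$$

therefore sends the open simplex into a compact convex subset of itself. Brouwer's theorem gives $\gamma$ and $\rho_t$ with $F_i(\gamma)+t=\rho_t\gamma_i$ for all $i$. By Lemma 1,

$$\rho_t\ge\max_iF_i(\gamma)/\gamma_i\ge e^{-4\kappa}\rho_* .$$

Let $t\downarrow0$ along a sequence on which the bounded quantities $\gamma$, $X_\Gamma$ and $\rho_t$ converge. Their limits $\gamma$, $X$ and $\rho'$ satisfy (22), together with $\omega_ib_i^TXb_i=\rho'\gamma_i$ and $\rho'\ge e^{-4\kappa}\rho_*$. Since $\sum_i\gamma_i=1$, some $b_i^TXb_i$ is positive. Finally, $R^{-2}\le1-\kappa/(2L)$, which gives (5). ∎

## Appendix C. Proof of Lemma 3

We omit the channel index and take $k_\nu=0$. Note that $|h(t)|\le1$.

(a) Given $\mathcal F_t$, the delays remain independent, because $\mathcal F_t$ records information about each one separately. On $\{\chi<t\}$ we have $\zeta(t)=0$. On $\{\chi\ge t\}$, the vector $\zeta(t)+h(t)$ equals $\alpha_tb$ if $\chi=t$, and $A^{-1}h(t+1)$ otherwise. Its conditional mean is $h(t)$, and its two values are at distance at most two. This gives the variance bound.

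(b) By (a),

$$\mathbf E|\zeta(t)|^2=p_t\alpha_t^2+\Pr\{\chi>t\}|A^{-1}h(t+1)|^2-\Pr\{\chi\ge t\}|h(t)|^2 .$$

Since $A^{-1}$ is a contraction, summing over $t$ gives $\mathbf E\|\zeta\|^2\le\omega$. Also $\mathbf E\|\iota\|^2=\omega$.

Because $\sum_{j\ge0}(1-\beta)^{j/2}\le2/\beta$, we have

$$|h(t)|\le\min\Big\{1,\ \frac{2\theta^2\omega}{\Pr\{\chi\ge t\}}\Big\}.$$

The intervals $(\Pr\{\chi>t\},\Pr\{\chi\ge t\}]$ are disjoint and have lengths $p_t$. Hence

$$\mathbf E|h(\chi)|^2\le\int_0^\infty\min\{1,2\theta^2\omega/y\}^2\,dy=4\theta^2\omega .$$

At the arrival time, $\zeta(\chi)=ab-h(\chi)$. By Cauchy–Schwarz,

$$\mathbf E\langle\zeta,\iota\rangle=\omega-\mathbf E\big[a\langle b,h(\chi)\rangle\big]\ge(1-2\theta)\omega .$$

Expanding $\|\zeta-\iota\|^2$ gives the first claim. The inequality $\|\zeta\|^2\ge2\langle\zeta,\iota\rangle-\|\iota\|^2$ gives the second.

(c) Fix the noise, the seed and all other delays. Let $j^*$ be the largest value, possibly $\infty$, that $\chi$ takes with positive probability. Let $g^*$ be the sequence $g$ obtained when $\chi=j^*$.

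For finite $j\le j^*$, the field $\mathcal F_j$ does not distinguish $\chi=j$ from $\chi=j^*$. So $g(j)=g^*(j)$ when $\chi=j$. Averaging $|g(\chi)|^2$ over $\chi$ gives

$$\sum_jp_j|g^*(j)|^2\le\theta^2\beta\omega\,\|g^*\|^2\le\theta^2\omega .$$

The fixed variables determine $\mathcal F_{k_\nu}$, so the conditional bound follows. ∎
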